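# F. John Conditions with Weak Upper Convex Approximations for Non-Lipschitz Operator Inequalities

Claude

*Autonomous unpublished manuscript*

Für Operatorungleichungen bezüglich eines abgeschlossenen konvexen Kegels mit inneren Punkten wird eine F. John-Bedingung mit schwachen oberen konvexen Approximationen bewiesen. Beim Zuwachs $o(\|x-x_0\|^\alpha)$ des Operators, $0<\alpha<1$, gilt die klassische Regel genau dann für alle solchen Aufgaben, wenn der Kegel der aktiven Multiplikatoren endlich erzeugt ist und der Restriktionskegel von seinem Tangentialkegel mindestens mit der Ordnung $1/\alpha$ berührt wird. Unter diesen Bedingungen tritt beim Zuwachs $O(\|x-x_0\|^\alpha)$ ein Zusatzterm auf, der optimal ist, falls der Bildraum ein Banachraum ohne $\ell^1$ ist.

Для операторных неравенств, заданных замкнутым выпуклым телесным конусом, доказывается условие Ф. Йона в терминах слабых верхних выпуклых аппроксимаций. При приращении оператора $o(\|x-x_0\|^\alpha)$, $0<\alpha<1$, классическое правило верно для всех таких задач тогда и только тогда, когда конус активных множителей конечно порождён, а конус ограничений имеет со своим касательным конусом касание порядка не ниже $1/\alpha$. При тех же условиях и приращении $O(\|x-x_0\|^\alpha)$ появляется дополнительный член, неулучшаемый, если пространство образов банахово и не содержит $\ell^1$.

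For operator inequalities defined by a closed convex cone with interior points, an F. John condition is proved in terms of weak upper convex approximations. For operators with increment $o(\|x-x_0\|^\alpha)$, $0<\alpha<1$, the classical rule holds for all such problems exactly when the cone of active multipliers is finitely generated and the constraint cone has contact of order at least $1/\alpha$ with its tangent cone. Under these conditions, an increment $O(\|x-x_0\|^\alpha)$ leads to an additional term, which is optimal if the range is a Banach space not containing $\ell^1$.

## 1. Introduction

Consider the minimization of $f(x)$ subject to $x\in M$ and $G(x)\in -L$, where $L$ is a closed convex cone with interior points. Continuing work of NEUSTADT [14] and PŠENIČNYJ [16], SCHEFFLER and SCHIROTZEK [17: Theorem 3] proved an F. John rule for this problem in terms of an upper convex approximation $H$ of $G$. They also defined *weak* upper convex approximations, for which each scalar function $u\circ G$ is estimated separately; a related class of operators is due to GLOVER [7]. Their rule covers a weak approximation only when it is an approximation in the strong sense as well. They proved this for polyhedral cones, and for reflexive range spaces when the polar cone has a compact base and $G$ is Lipschitz or uniformly differentiable at the solution $x_0$.

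The later rules known to us use norm estimates or Lipschitz continuity. BACHIR and BLOT [1] require Gâteaux derivatives in norm, or equi-differentiability of the scalar constraints. LIU, LÜ, ZHANG and ZHANG [10] use variations that converge in norm. The rules of GLOVER [8] and MORDUKHOVICH and NGHIA [13], and the scalarized rule of MAO and YE [11], concern locally Lipschitz operators, in part with additional compactness. Several of these papers admit cones without interior points, which we do not treat.

Here we determine what remains of the rule when $H$ is only a weak approximation and $G$ need not be Lipschitz, even at $x_0$. In Section 3 we associate a functional $d_\alpha$ with the cone, the point $G(x_0)$ and an exponent $\alpha\in(0,1]$. In Section 4 we prove a multiplier rule (Theorem 1) which contains [17: Theorem 3]. If $\alpha<1$, $d_\alpha$ is finite, and $\|G(x)-G(x_0)\|\le\ell\|x-x_0\|^\alpha$ near $x_0$, it takes the form
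$$\beta h(y)+\langle u,H(y)\rangle+\ell^{1/\alpha}d_\alpha(u)\|y\|\ge0 .$$
In Section 5 we show that finiteness of $d_\alpha$ is indispensable in every normed space. We also show that the last term is optimal if the range is a Banach space not containing $\ell^1$, or if the polar cone is separable (Theorem 2). This leads to necessary and sufficient conditions for the classical rule (Theorem 3). For example, for a matrix inequality of order at least two whose kernel at $x_0$ is one-dimensional, the critical Hölder exponent is $1/2$. If the kernel is larger, no exponent below $1$ suffices.

The definition of $d_\alpha$ is modelled on the modulus of asymptotic smoothness of a norm (MILMAN [12]; see also [9]), with polyhedral cones replacing subspaces of finite codimension. That displacements of order $\lambda^{1/2}$ contribute curvature terms of order $\lambda$ is familiar from perturbation theory (BONNANS and SHAPIRO [2]). The role of $\ell^1$ has a precedent in the comparison of weak Hadamard and Fréchet derivatives by BORWEIN and FABIAN [3].

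## 2. Notation

Let $E$ and $F$ be normed real vector spaces with duals $E'$ and $F'$. We write $o$ for the zero element, $B(x;\varepsilon)$ for a closed ball, $T(M;x_0)$ for the contingent cone, and
$$\Delta G(\lambda,x,y)=\frac1\lambda\,[G(x+\lambda y)-G(x)].$$
For a cone $C$, $C^*$ is the set of continuous linear functionals that are nonnegative on $C$. For $w\in F$ and $A\subset F'$, "$w\le0$ on $A$" means that $\langle v,w\rangle\le0$ for all $v\in A$.

Throughout, $L\ne F$ is a closed convex cone in $F$ with $\operatorname{int}L\neq\emptyset$. Fix $e$ with $B(e;1)\subset L$ and put
$$S=\{v\in L^*\mid\langle v,e\rangle=1\}.$$
This is a convex weak\*-compact base of $L^*$ contained in the unit ball. We have $a\in-L$ if and only if $a\le0$ on $S$. Moreover,
$$\operatorname{dist}(a,-L)\le\lambda\quad\text{implies}\quad a-\lambda e\in-L. \tag{1}$$
We also fix $z_0\in-L$, which will be the value $G(x_0)$, and put
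$$N=\{u\in L^*\mid\langle u,z_0\rangle=0\},\qquad S_0=S\cap N,$$
$$\rho(t)=\sup\{\operatorname{dist}(z_0+w,-L)\mid \|w\|\le t,\ w\le0\text{ on }N\}.$$
Thus $N$ is the cone of active multipliers, and $\rho$ measures the contact of $-L$ with its tangent cone at $z_0$. By the Krein–Milman theorem, $N$ is finitely generated if and only if $S_0$ has finitely many extreme points. Likewise, $L$ is polyhedral if and only if $S$ has finitely many extreme points.

Besides the separation theorems, we use the following known results.

**(K)** (FAN [6]) Let $X$ be a non-empty compact convex subset of a Hausdorff topological vector space and $Y$ a non-empty convex set. If $\Phi:X\times Y\to\mathbf R$ is concave and upper semicontinuous in the first variable and convex in the second, then $\max_X\inf_Y\Phi=\inf_Y\max_X\Phi$.

**(Ch)** (CHOQUET [5]) In a compact convex subset of a Hausdorff locally convex space, the open slices containing an extreme point form a neighbourhood base at that point.

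**(O)** In a Banach space containing no isomorphic copy of $\ell^1$, each point in the weak closure of a bounded set is the weak limit of a sequence from that set. For separable spaces this follows from ODELL and ROSENTHAL [15] and BOURGAIN, FREMLIN and TALAGRAND [4]. The general case reduces to the separable one by Kaplansky's theorem that the weak topology is countably tight.

## 3. Weak upper convex approximations

Let $G:E\to F$ satisfy $G(x_0)=z_0$. An operator $H:E\to F$ is *$L$-sublinear* if it is positively homogeneous and $H(y)+H(y')-H(y+y')\in L$ for all $y,y'$. We call a sequence $(r_n)$ in $F$ *weakly nonpositive* if $\limsup\langle v,r_n\rangle\le0$ for each $v\in L^*$. Such a sequence need not be bounded. The approximations of [17] can be described as follows.

**Definition 1:** Let $H$ be $L$-sublinear. For $y\ne o$, $y_n\to y$ and $\lambda_n\to+0$, consider
$$a_n=\Delta G(\lambda_n,x_0,y_n)-H(y). \tag{2}$$
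If $\operatorname{dist}(a_n,-L)\to0$ for all such sequences, $H$ is an *upper convex approximation*, written $H\in A_L(G;x_0)$. If all such sequences are weakly nonpositive, $H$ is a *weak upper convex approximation*, written $H\in AW_L(G;x_0)$.

**Definition 2:** Let $H\in AW_L(G;x_0)$ and $0<\alpha\le1$. A function $q:E\to\mathbf R_+$ is a *remainder bound of order $\alpha$* if for each sequence (2) there is a weakly nonpositive sequence $(r_n)$ with
$$a_n\in r_n-L,\qquad \limsup\lambda_n^{1-\alpha}\|r_n\|\le q(y)^\alpha .$$

**Lemma 1:** *If $H\in A_L(G;x_0)$, then $q=0$ is a remainder bound of each order. If $H\in AW_L(G;x_0)$ and*
$$\ell=\limsup_{x\to x_0}\frac{\|G(x)-z_0\|}{\|x-x_0\|^{\alpha}}<\infty,$$
*then a remainder bound of order $\alpha$ is given by $q(y)=\ell^{1/\alpha}\|y\|$ if $\alpha<1$, and by $q(y)=\ell\|y\|+\|H(y)\|$ if $\alpha=1$.*

**Proof:** In the first case we can choose $r_n\to o$. In the second, take $r_n=a_n$ and use
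$$\lambda_n^{1-\alpha}\|a_n\|\le\lambda_n^{-\alpha}\|G(x_0+\lambda_ny_n)-z_0\|+\lambda_n^{1-\alpha}\|H(y)\|.\quad■$$

The next definition involves only $L$ and $z_0$.

**Definition 3:** For $0<\alpha\le1$, let $Z_\alpha$ be the set of all $z\in F$ for which there are a finite set $A\subset S$ and $\tau>0$ such that
$$z_0+w-\lambda z\in-L\quad\text{whenever}\quad 0<\lambda\le\tau,\quad \|w\|\le\lambda^\alpha,\quad w\le0\text{ on }A. \tag{3}$$
The *defect of order $\alpha$* is
$$d_\alpha(u)=\inf\{\langle u,z\rangle\mid z\in Z_\alpha\}\qquad(u\in N),$$
where $\inf\emptyset=+\infty$.

The set $Z_\alpha$ is convex, since (3) survives enlarging $A$ and decreasing $\tau$. Taking $w=o$ in (3) gives $d_\alpha\ge0$. If $Z_\alpha\ne\emptyset$, then $d_\alpha$ is finite, concave, positively homogeneous and weak\* upper semicontinuous. By (1), we always have $e\in Z_1$.

For $0\le\alpha<1$ we introduce the condition

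**(R$_\alpha$)** $N$ is finitely generated, and $\rho(t)=O(t^{1/\alpha})$ as $t\to+0$.

For $\alpha=0$, the second requirement means that $\rho(t)=0$ for small $t$.

**Proposition 1:** *For $0<\alpha<1$, the set $Z_\alpha$ is non-empty if and only if* (R$_\alpha$) *holds.*

**Proof:** Suppose that $N$ is generated by a finite set $A\subset S$ and that $\rho(t)\le Ct^{1/\alpha}$ for small $t$. Then (1) gives $Ce\in Z_\alpha$.

Conversely, let $z,A,\tau$ satisfy (3), and let $u\in S_0$. If $\|b\|=1$ and $b\le0$ on $A$, then (3) with $w=\lambda^\alpha b$ gives $\langle u,b\rangle\le\lambda^{1-\alpha}\langle u,z\rangle$. Letting $\lambda\to+0$, we get $\langle u,b\rangle\le0$. By Farkas' lemma, $u$ is a nonnegative combination of elements of $A$. As $z_0\le0$ on $A$ and $\langle u,z_0\rangle=0$, only elements of $S_0$ can have positive coefficients. Hence $A\cap S_0$ generates $N$.

Choose $m>0$ with $m\langle v,z_0\rangle\le-1$ for all $v\in A\setminus S_0$. Let $\|w\|\le t\le1/(2m)$ and $w\le0$ on $N$, and put
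$$w'=\frac{w+mtz_0}{1-mt}.$$
Then $w'\le0$ on $A$, and $\|w'\|\le C't$ with $C'=2(1+m\|z_0\|)$. Also $z_0+w=(1-mt)(z_0+w')$. For small $t$, (3) with $\lambda=(C't)^{1/\alpha}$ therefore yields $\rho(t)\le\|z\|(C't)^{1/\alpha}$ ■

**Proposition 2:** *Let $0<\alpha\le1$. Each of the following conditions implies $d_\alpha=0$:*

(i) *$Z_{\alpha'}\ne\emptyset$ for some $\alpha'\in(0,\alpha)$;*

(ii) *$\alpha=1$ and $S$ is norm compact;*

(iii) *$\dim F<\infty$ and $Z_\alpha\neq\emptyset$.*

**Proof:** Let $\varepsilon>0$.

(i) For small $\lambda$ we have $\lambda^\alpha\le(\varepsilon\lambda)^{\alpha'}$. Hence $\varepsilon Z_{\alpha'}\subset Z_\alpha$.

(ii) Let $A$ be a finite $\varepsilon$-net in $S$. If $w\le0$ on $A$ and $\|w\|\le\lambda$, then $\langle v,w\rangle\le\varepsilon\lambda$ for all $v\in S$. Hence $\varepsilon e\in Z_1$.

(iii) By (ii) we may assume $\alpha<1$. Then, by Proposition 1, $N$ has generators $u_1,\dots,u_m\in S$, and $\rho(t)\le Ct^{1/\alpha}$ for small $t$. Choose increasing finite sets $A_n\subset S$ which contain the $u_i$ and have dense union.

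Suppose $\varepsilon e\notin Z_\alpha$. Then there are $\lambda_n\to+0$ and $b_n\in B(o;1)$ with $b_n\le0$ on $A_n$ and
$$z_0+\lambda_n^\alpha b_n-\varepsilon\lambda_ne\notin-L. \tag{4}$$
We may assume $b_n\to b$, and then $b\in-L$. Fix $s\in(0,1)$ with $C(2s)^{1/\alpha}\le\varepsilon$ and put $b_n'=b_n-(1-s)b$.

If $\langle u_i,b\rangle=0$, then $\langle u_i,b_n'\rangle=\langle u_i,b_n\rangle\le0$. Otherwise $\langle u_i,b_n'\rangle\to s\langle u_i,b\rangle<0$. Thus, for large $n$, we have $b_n'\le0$ on $N$ and $\|b_n'\|\le2s$. Since $b_n\in b_n'-L$, it follows that
$$\operatorname{dist}(z_0+\lambda_n^\alpha b_n,-L)\le\rho(2s\lambda_n^\alpha)\le\varepsilon\lambda_n .$$
By (1), this contradicts (4) ■

## 4. Optimality conditions

Given $M\subset E$ and $f:E\to\mathbf R\cup\{+\infty\}$, consider the problem

**(P)** Minimize $f(x)$ subject to $x\in M$, $G(x)\in-L$.

Let $x_0$ be a local solution with $f(x_0)<\infty$ and $G(x_0)=z_0$. Let $h:E\to\mathbf R\cup\{+\infty\}$ be an upper convex approximation of $f$ at $x_0$. This means that $h$ is sublinear, $h(o)=0$, and
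$$h(y)\ge\limsup_{(y',\lambda)\to(y,+0)}\Delta f(\lambda,x_0,y')\qquad(y\ne o).$$
In this section we assume that $0<\alpha\le1$, that $Z_\alpha\ne\emptyset$, and that $H\in AW_L(G;x_0)$ has a remainder bound $q$ of order $\alpha$.

**Lemma 2:** *If $y\in T(M;x_0)$ and $h(y)<0$, then there is $u\in S_0$ with*
$$\langle u,H(y)\rangle+q(y)d_\alpha(u)\ge0 .$$

**Proof:** Choose $\lambda_n\to+0$ and $y_n\to y$ with $x_n=x_0+\lambda_ny_n\in M$. Since $h(y)<0$, we have $y\ne o$ and eventually $f(x_n)<f(x_0)$. Hence
$$G(x_n)\notin-L\quad\text{for large }n. \tag{5}$$
Let $(r_n)$ be as in Definition 2. Fix $c>q(y)$ and $z\in Z_\alpha$, with $A,\tau$ as in (3). We claim that
$$\langle u,H(y)+cz\rangle\ge0\quad\text{for some }u\in S_0. \tag{6}$$

Suppose not. Then the relatively weak\*-open sets
$$\{v\in S\mid\langle v,H(y)+cz+\mu z_0\rangle<0\},\qquad\mu\ge0,$$
cover $S$. They increase with $\mu$, so one of them equals $S$. For this $\mu$ and all small $\varepsilon>0$, compactness gives
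$$H(y)+cz+\mu z_0+\varepsilon e\in-L .$$
Choose $\varepsilon$ so that, in addition, $q(y)^\alpha+\varepsilon\|e\|<c^\alpha$. For large $n$ put
$$\theta_n=1-\mu\lambda_n>0,\qquad\lambda_n'=\lambda_n/\theta_n,\qquad w_n=\lambda_n'(r_n-\varepsilon e).$$
From $G(x_n)\in z_0+\lambda_n(H(y)+r_n)-L$ we obtain
$$G(x_n)\in\theta_n\,(z_0+w_n-c\lambda_n'z)-L. \tag{7}$$
Since $A$ is finite and $(r_n)$ is weakly nonpositive, eventually $w_n\le0$ on $A$. Furthermore,
$$\limsup(\lambda_n')^{-\alpha}\|w_n\|\le q(y)^\alpha+\varepsilon\|e\|<c^\alpha .$$
Thus (3) applies with $\lambda=c\lambda_n'$ for large $n$, and (7) contradicts (5). This proves (6). In particular, $S_0\neq\emptyset$.

Applying (K) on $S_0\times Z_\alpha$ to (6), we obtain
$$\max_{u\in S_0}\,[\langle u,H(y)\rangle+c\,d_\alpha(u)]\ge0 .$$
As $d_\alpha$ is bounded and upper semicontinuous on $S_0$, the assertion follows on letting $c$ decrease to $q(y)$ ■

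**Theorem 1:** *Under the assumptions of this section, suppose that $q$ is convex or that $d_\alpha=0$. Let $K$ be a convex subset of $T(M;x_0)$ with $o\in K$. Then there is a non-zero pair $(\beta,u)\in\mathbf R_+\times L^*$ such that $\langle u,G(x_0)\rangle=0$ and*
$$\beta h(y)+\langle u,H(y)\rangle+q(y)\,d_\alpha(u)\ge0\quad\text{for each }y\in K\cap\operatorname{dom}h. \tag{8}$$

**Proof:** The set
$$X=\{(\beta,u)\in\mathbf R_+\times N\mid\beta+\langle u,e\rangle=1\}$$
is non-empty, convex and weak\*-compact. The left-hand side of (8) is concave and upper semicontinuous on $X$, and convex in $y\in K\cap\operatorname{dom}h$. For each such $y$ it is nonnegative at some point of $X$. Indeed, take $(1,o)$ if $h(y)\ge0$, and take $(0,u)$ with $u$ from Lemma 2 if $h(y)<0$. Now apply (K) ■

If $q=0$ or $d_\alpha=0$, then (8) is the classical inequality
$$\beta h(y)+\langle u,H(y)\rangle\ge0\quad\text{for each }y\in K\cap\operatorname{dom}h. \tag{9}$$

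**Remarks:** 1. If $H\in A_L(G;x_0)$, take $\alpha=1$ and $q=0$. Since $Z_1$ is never empty, this gives [17: Theorem 3] in full.

2. If $L^*$ has a norm compact base and $G$ is Lipschitz at $x_0$, then Lemma 1 and Proposition 2 (ii) give (9) for all weak approximations. No reflexivity is needed.

3. The multiplier $\beta$ is positive if there is $y_0\in K\cap\operatorname{dom}h$ with $\langle u,H(y_0)\rangle+q(y_0)d_\alpha(u)<0$ for all $u\in S_0$.

4. The subdifferential conditions in [17: Theorems 4 and 5] are deduced from (9). Whenever $q=0$ or $d_\alpha=0$, those deductions therefore apply to weak approximations.

When the defect is present, the subdifferential form is as follows. Here $\beta h$ is understood to be $+\infty$ outside $\operatorname{dom}h$.

**Corollary:** *In Theorem 1, let $K$ be a cone and let $q$ be continuous and sublinear. Suppose that $v\circ H$ is continuous for each $v\in L^*$, and that $h$ is continuous at a point of $K\cap\operatorname{int}\operatorname{dom}h$. Then the multipliers satisfy*
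$$K^*\cap\big[\partial(\beta h)(o)+\partial(u\circ H)(o)+d_\alpha(u)\,\partial q(o)\big]\ne\emptyset .$$

**Proof:** By (8), the point $o$ minimizes the sum of $\beta h$, $u\circ H$, $d_\alpha(u)q$ and the indicator functional of $K$. The first three summands are continuous at a common point of $K$, so the Moreau–Rockafellar sum rule applies ■

## 5. Converse results

By a *test problem for $z\in F$* we mean a problem (P) with the following properties:

- $E=\mathbf R$, $x_0=0$, $f(x)=-x$, $G(0)=z_0$ and $T(M;0)=\mathbf R_+$;
- $0$ is the only feasible point;
- $H(y)=-yz$ belongs to $AW_L(G;0)$.

In a test problem we take $h=f$ and $K=\mathbf R_+$. If $z=\varepsilon e$ with $\varepsilon>0$, then (9) fails at $y=1$ for every non-zero $(\beta,u)\in\mathbf R_+\times L^*$.

**Lemma 3:** *Let $\lambda_n\to+0$, let $(r_n)$ be weakly nonpositive, and suppose that*
$$z_0+\lambda_n(r_n-z)\notin-L\quad\text{for all }n. \tag{10}$$
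*Then there is a test problem for $z$. If $0\le\alpha\le1$ and $\limsup\lambda_n^{1-\alpha}\|r_n\|\le c<\infty$, this problem satisfies*
$$\limsup_{x\to0}|x|^{-\alpha}\|G(x)-z_0+xz\|\le c. \tag{11}$$
*If in addition $\alpha>0$, then $q(y)=c^{1/\alpha}|y|$ is a remainder bound of order $\alpha$.*

**Proof:** Pass to a subsequence for which $(\lambda_n)$ is strictly decreasing. Define $R(\lambda_n)=\lambda_nr_n$. Extend $R$ affinely between consecutive points $\lambda_n$, by $o$ on $(-\infty,0]$, and by a constant on $[\lambda_1,\infty)$. Put
$$G(x)=z_0-xz+R(x),\qquad M=\{0,\lambda_1,\lambda_2,\dots\}.$$
Then $T(M;0)=\mathbf R_+$, and by (10) only $0$ is feasible.

For $x\in[\lambda_{n+1},\lambda_n]$, the quotient $R(x)/x$ is a convex combination of $r_n$ and $r_{n+1}$. If $\mu_k\to+0$ and $y_k\to y\ne0$, then
$$\Delta G(\mu_k,0,y_k)+yz=(y-y_k)z+\mu_k^{-1}R(\mu_ky_k).$$
This sequence is therefore weakly nonpositive. Estimate (11) follows from the convexity of the norm and the concavity of $x^\alpha$ on $(0,\infty)$. Inserting (11) into the last formula gives the remainder bound ■

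For the optimality of the value of $d_\alpha$ we need the hypothesis

**(F)** $F$ is a Banach space containing no isomorphic copy of $\ell^1$, or $L^*$ is norm separable.

It holds, in particular, in every reflexive space.

**Theorem 2:** *Let $z\in F$.*

(a) *If $L$ is not polyhedral, there is a test problem for $z$.*

(b) *If $0\le\alpha<1$ and* (R$_\alpha$) *fails, there is a test problem for $z$ with $G(x)-z_0=o(|x|^\alpha)$.*

(c) *Let $0<\alpha\le1$ and $Z_\alpha\ne\emptyset$, and assume* (F). *If $\langle u,z\rangle<d_\alpha(u)$ for some $u\in N$, there is a test problem for $z$ which satisfies* (11) *with $c=1$ and has the remainder bound $|y|$ of order $\alpha$.*

**Proof:** We begin with an observation. Let $Q\subset S$ be convex and weak\*-compact, with infinitely many extreme points. Since $Q$ is a compact Hausdorff space, some sequence of extreme points has pairwise disjoint neighbourhoods. By (Ch), there are $a_n\in F$ such that the slices
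$$\{v\in Q\mid\langle v,a_n\rangle>0\}$$
are non-empty and pairwise disjoint. (The constants defining the slices are absorbed into multiples of $e$.) Consequently, for each $v\in Q$, we have $\langle v,a_n\rangle\le0$ for all but at most one $n$.

(a) Take $Q=S$, $\lambda_n=1/n$ and $r_n=m_na_n$, where $m_n>0$ is so large that (10) holds. Then Lemma 3 applies.

(b) Suppose first that $N$ is not finitely generated, and take $Q=S_0$. Choose $m_n>0$ so that $\langle v_n,m_na_n-z\rangle>0$ for some $v_n\in S_0$. Put
$$r_n=m_n(a_n+n\|a_n\|z_0).$$
For $v\in S_0$, eventually $\langle v,r_n\rangle\le0$ by the observation. For $v\in S\setminus S_0$ the same holds, because
$$\langle v,r_n\rangle\le m_n\|a_n\|(1+n\langle v,z_0\rangle).$$
Testing with $v_n$ shows that (10) holds for any $\lambda_n>0$. Choose $\lambda_n\to+0$ with $\lambda_n^{1-\alpha}\|r_n\|\to0$, and apply Lemma 3 with $c=0$.

Suppose next that the condition on $\rho$ fails. Then there are $t_n\to+0$ and $w_n$ with $\|w_n\|\le t_n$ and $w_n\le0$ on $N$, such that
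$$D_n=\operatorname{dist}(z_0+w_n,-L)>0,\qquad t_n/D_n^\alpha\to0 .$$
Note that $D_n\le t_n$. Define
$$\lambda_n=\frac{D_n}{1+\|z\|},\qquad s_n=(t_n\lambda_n^\alpha)^{1/2},\qquad r_n=\frac{s_nz_0+(1+s_n)w_n}{\lambda_n}.$$
Then $t_n/s_n\to0$ and $s_n/\lambda_n^\alpha\to0$. Hence $\lambda_n^{1-\alpha}\|r_n\|\to0$.

We have $r_n\le0$ on $S_0$. For each $v\in S\setminus S_0$, eventually $\langle v,r_n\rangle<0$, since $t_n/s_n\to0$. Finally, the point
$$z_0+\lambda_nr_n=(1+s_n)(z_0+w_n)$$
has distance at least $D_n>\lambda_n\|z\|$ from $-L$. Thus (10) holds, and Lemma 3 applies again with $c=0$.

(c) Choose $\kappa>1$ with $\kappa\langle u,z\rangle<d_\alpha(u)$. Then $\kappa z\notin Z_\alpha$. Let $\Gamma$ be the set of pairs $(b,\lambda)\in B(o;1)\times(0,1]$ such that
$$z_0+\lambda^\alpha b-\kappa\lambda z\notin-L$$
and, if $\alpha<1$, also $b\le0$ on $N$. For $\alpha<1$, the cone $N$ is finitely generated by Proposition 1, so its generators can be added to any finite subset of $S$. Therefore, in either case,
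$$\text{for each finite }A\subset S\text{ and each }\tau>0\text{ there is }(b,\lambda)\in\Gamma\text{ with }b\le0\text{ on }A,\ \lambda\le\tau. \tag{12}$$

We claim that $\Gamma$ contains a sequence $(b_n,\lambda_n)$ with $\lambda_n\to0$ and $(b_n)$ weakly nonpositive. If $L^*$ is separable, apply (12) with $\tau=1/n$ and with increasing finite sets $A_n$ whose union is norm dense in $S$. The boundedness of $(b_n)$ then gives the claim.

Now let $F$ be a Banach space not containing $\ell^1$. The pairs in (12) form a net indexed by $(A,\tau)$. This net has a weak\* cluster point $(b'',0)\in F''\times\mathbf R$, where $\|b''\|\le1$ and $b''$ is nonpositive on $L^*$.

The point $b''$ lies in the weak\* closure of $D=(-L)\cap B(o;1)$. To see this, let $v\in F'$ and $t=\sup_Dv$. Then $v\le t\|\cdot\|$ on $-L$. By the Hahn–Banach sandwich theorem, there is $v_1\in F'$ with $\|v_1\|\le t$ and $v-v_1\in L^*$. Hence $\langle b'',v\rangle\le\langle b'',v_1\rangle\le t$, so no $v\in F'$ separates $b''$ from $D$.

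It follows that $(o,0)$ belongs to the weak closure of the bounded set $\Gamma-(D\times\{0\})$ in $F\times\mathbf R$. By (O), there are $(b_n,\lambda_n)\in\Gamma$ and $l_n\in L$ with $\lambda_n\to0$ and $b_n+l_n\to o$ weakly. Then $(b_n)$ is weakly nonpositive, which proves the claim.

Choose $\eta>0$ with $1+\eta\|z_0\|\le\kappa^\alpha$, and put
$$\theta_n=1+\eta\lambda_n^\alpha,\qquad\mu_n=\kappa\theta_n\lambda_n,\qquad r_n=\frac{\lambda_n^\alpha}{\mu_n}\,(\eta z_0+\theta_nb_n).$$
Then
$$z_0+\mu_n(r_n-z)=\theta_n(z_0+\lambda_n^\alpha b_n-\kappa\lambda_nz)\notin-L,$$
$$\limsup\mu_n^{1-\alpha}\|r_n\|\le\kappa^{-\alpha}(1+\eta\|z_0\|)\le1 .$$
For $v\in S\setminus S_0$, eventually $\langle v,r_n\rangle<0$. For $v\in S_0$, we have $\langle v,r_n\rangle\le0$ if $\alpha<1$, and $\langle v,r_n\rangle=\langle v,b_n\rangle/\kappa$ if $\alpha=1$. Hence $(r_n)$ is weakly nonpositive. Lemma 3, applied to $(\mu_n)$ and $(r_n)$, completes the proof ■

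Part (b) shows that without (R$_\alpha$) no finite correction of (9) is possible, because $z$ may be any multiple of $e$.

Part (c) shows that, under (F), $d_\alpha$ is the least weak\* upper semicontinuous, concave, positively homogeneous function $N\to\mathbf R$ for which Theorem 1 is valid. Indeed, let $d'$ be such a function, with $d'(u)<d_\alpha(u)$ for some $u\in S_0$. By separation there is $z\in F$ with $d'<\langle\cdot,z\rangle$ on $S_0$ and $\langle u,z\rangle<d_\alpha(u)$. In the test problem from (c), inequality (8) with $d'$ fails at $y=1$ for every non-zero $(\beta,u')\in\mathbf R_+\times N$.

We can now characterize the validity of the classical rule. Keep $F$, $L$ and $z_0$ fixed. We say that *the weak F. John rule holds* for a class of operators if the following is true. For each problem (P) with $G$ in the class and a local solution $x_0$ with $G(x_0)=z_0$, for all $h$ and $K$ as in Section 4, and for each $H\in AW_L(G;x_0)$, there is a non-zero $(\beta,u)\in\mathbf R_+\times N$ satisfying (9).

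**Theorem 3:** (a) *The weak F. John rule holds for all operators if and only if $L$ is polyhedral.*

(b) *Let $0\le\alpha<1$. The rule holds for the operators with $G(x)-z_0=o(\|x-x_0\|^\alpha)$ if and only if* (R$_\alpha$) *holds.*

(c) *Let $0<\alpha\le1$. The rule holds for the operators with $G(x)-z_0=O(\|x-x_0\|^\alpha)$ if $d_\alpha=0$. Under* (F), *this condition is also necessary.*

(d) *If $\dim F<\infty$ and $0<\alpha<1$, the rule holds for the operators in* (c) *if and only if* (R$_\alpha$) *holds.*

**Proof:** Sufficiency in (a) is due to Scheffler and Schirotzek [17: Theorems 1 and 3]. Necessity in (a) and (b) follows from Theorem 2 with $z=e$. For $\alpha>0$, sufficiency in (b) follows from Proposition 1, Lemma 1 with $\ell=0$, and Theorem 1.

Let $\alpha=0$, so that $G$ is continuous at $x_0$, and assume (R$_0$). Let $y\in T(M;x_0)$ with $h(y)<0$, and choose $x_n$ as in the proof of Lemma 2. Suppose that $\langle u,H(y)\rangle<0$ for all $u\in S_0$. Since $N$ is finitely generated, $w_n=G(x_n)-z_0$ eventually satisfies $w_n\le0$ on $N$. As $w_n\to o$ and $\rho$ vanishes near $0$, we obtain $G(x_n)\in-L$ for large $n$, contrary to (5). Thus the conclusion of Lemma 2 holds without the defect term, and the proof of Theorem 1 gives (9).

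Sufficiency in (c) follows from Lemma 1 and Theorem 1. For necessity, if $Z_\alpha=\emptyset$, use Proposition 1 and Theorem 2 (b). If $Z_\alpha\ne\emptyset$ and $d_\alpha\ne0$, use Theorem 2 (c) with $z=\varepsilon e$ and small $\varepsilon>0$.

Finally, (d) follows from (c) and Propositions 1 and 2 (iii) ■

We make no claim about necessity in (c) without (F). The following examples illustrate the conditions.

**Example 1:** Let $F$ consist of the symmetric $m\times m$ matrices, $m\ge2$, and let $L$ be the positive semidefinite cone. Then $N$ is the cone of positive semidefinite matrices supported on $\ker z_0$.

If $\dim\ker z_0\ge2$, then $N$ is not finitely generated. Among the classes with growth $O(\|x-x_0\|^\alpha)$, $0<\alpha\le1$, the rule therefore holds only for $\alpha=1$.

Suppose that $\ker z_0$ is spanned by a unit vector $\xi$. The largest eigenvalue of $z_0+w$ is $\langle w\xi,\xi\rangle+O(\|w\|^2)$. It is of exact order $t^2$ for $w=t(\xi\zeta^T+\zeta\xi^T)$, where $\zeta\perp\xi$ is a unit eigenvector of $z_0$. Hence $\rho(t)$ is of exact order $t^2$, and the rule holds precisely for $\alpha\ge1/2$.

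For an explicit instance, let $0<\alpha<\gamma<(1+\alpha)/2$ and put
$$G(x)=\begin{pmatrix}-x&x^\gamma\\x^\gamma&-1-x^\alpha\end{pmatrix}\quad(x\ge0),\qquad G(x)=G(0)-xI\quad(x<0).$$
Then $G(x)-G(0)=O(|x|^\alpha)$. As $x\to+0$, the quadratic form of $(G(x)-G(0))/x$ tends to $-\infty$ at each vector $(\xi_1,\xi_2)$ with $\xi_2\ne0$, and it equals $-\xi_1^2$ if $\xi_2=0$. Thus $H(y)=-yI$ is a weak upper convex approximation.

At the vector $(1,x^{\gamma-\alpha})$, the same form equals $-1+x^{2\gamma-\alpha-1}$, which tends to $+\infty$. Hence $A_L(G;0)$ is empty. For $\alpha\ge1/2$, Theorem 3 therefore covers operators to which [17: Theorem 3] does not apply at all.

If $\alpha<\gamma<1/2$, then $\det G(x)<0$ for small $x>0$. So $0$ is a local solution for $f(x)=-x$ and $M=\mathbf R$, although (9) fails for $K=\mathbf R$. The failure below the exponent $1/2$ thus occurs even without a set constraint.

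**Example 2:** Let $1<p<\infty$ and $F=\mathbf R\times\ell^p$, with norm $\max\{|s|,\|x\|_p\}$. Let
$$L=\{(s,x)\mid s\ge\|x\|_p\},\qquad z_0=(-1,e_1),$$
where $e_1$ is the first unit vector. Then $N=\mathbf R_+u_0$, where $\langle u_0,(s,x)\rangle=s+x_1$.

The cone $-L$ is described by $\varphi(s,x)=s+\|x\|_p\le0$. Write $w=(s,x_1e_1+x')$ with $x'_1=0$. As $w\to o$,
$$\varphi(z_0+w)=\langle u_0,w\rangle+\Big(\frac1p+o(1)\Big)\|x'\|_p^p. \tag{13}$$
Hence $\rho(t)$ is of exact order $t^p$. By Propositions 1 and 2 (i), $Z_\alpha=\emptyset$ for $\alpha<1/p$, and $d_\alpha=0$ for $\alpha>1/p$. In particular, the classical rule holds above the exponent $1/p$, although $L^*$ has no norm compact base.

At $\alpha=1/p$, apply (13) to $w-\lambda z$. It shows that $z\in Z_{1/p}$ whenever $\langle u_0,z\rangle>1/p$. Conversely, for any finite $A\subset S$ there is a unit vector $x'$ with $x_1'=0$ such that $A$ annihilates $(0,x')$. Taking $w=(0,\lambda^{1/p}x')$ shows that each $z\in Z_{1/p}$ satisfies $\langle u_0,z\rangle\ge1/p$. Thus $d_{1/p}(u_0)=1/p$.

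If $\|G(x)-z_0\|\le\ell\|x-x_0\|^{1/p}$ near $x_0$, Theorem 1 therefore gives $\beta,\nu\ge0$, not both zero, such that
$$\beta h(y)+\nu\Big(\langle u_0,H(y)\rangle+\frac{\ell^p}{p}\|y\|\Big)\ge0\quad\text{for each }y\in K\cap\operatorname{dom}h .$$
By Theorem 2 (c), the coefficient $1/p$ cannot be decreased. If $\ell^p$ is replaced by a finite-dimensional $\ell^p_m$, the term disappears by Proposition 2 (iii).
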